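# The Maximal Number of Linear Regions of ReLU Neural Networks on High-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the maximal number of activation regions of a ReLU network with two hidden layers, of any widths $n$ and $m$, on inputs of dimension at least $n$. The maximum is a sum of face numbers of cyclic polytopes, and explicit integer weights attain it. For every depth $L\ge2$ and constant width $n$, it follows that the previous upper bounds are too large by a factor exponential in $nL$. We also raise the lower bound from $(1.587\ldots-o(1))^{nL}$ to $(\sqrt3-o(1))^{nL}$.

## 1 Introduction

A ReLU network divides its input space into regions, according to which neurons are active, and is affine on each of them. The largest number of regions that an architecture can produce is a basic measure of its expressive power. The problem of finding this number goes back to Pascanu et al. (2013) and Montúfar et al. (2014). It is solved for one hidden layer (Zaslavsky, 1975), and for one-dimensional inputs and widths at least three (Serra et al., 2018). To our knowledge, no exact formula was known for two hidden layers of arbitrary widths on multivariate inputs.

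We consider inputs whose dimension is at least the width of the first layer, so that only the widths limit the count. For two hidden layers of widths $n$ and $m$, the upper bound of Serra et al. (2018) reads

$$
\sum_{S\subset\{1,\dots,n\}}\ \sum_{j=0}^{|S|}\binom mj . \tag{1}
$$

Here $S$ is the set of active neurons in the first layer. The corresponding inputs are sent to a face of dimension $|S|$ of the cone $\mathbb R^n_+$, and the inner sum bounds the number of pieces into which $m$ hyperplanes cut that face. Each face can be cut optimally on its own, but all faces have to be cut by the same hyperplanes.

The cost of this constraint has a simple description. List the elements of $S$ in increasing order, and let $\nu(S)$ be the number of maximal runs of equal parity. Our main result is

**Theorem (Theorem 5).** *For input dimension at least $n$, the maximal number of activation regions of a ReLU network with hidden layers of widths $n$ and $m$ is exactly*

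$$
\sum_{S\subset\{1,\dots,n\}}\ \sum_{j=0}^{\nu(S)}\binom mj .
$$

The idea of the proof is to exchange the order of summation. We fix an intersection of $j$ hyperplanes and ask how many faces of the cone it can meet. Those faces correspond to the faces of a convex polyhedron, so McMullen's Upper Bound Theorem applies. Descartes' rule of signs then provides a single network which is extremal for all intersections at once.

The formula has a sharp threshold. For large widths, almost all of the $2^{n+m}$ activation patterns can occur if $m/n$ stays below $2/3$, and only an exponentially small fraction can occur if it stays above. The bound (1) would place this threshold at $1$.

Next, take $L$ hidden layers of width $n$. The known upper bounds have the form $(2-o(1))^{nL}$ as $n\to\infty$ (Serra et al., 2018; Hinz and van de Geer, 2019). They leave open whether nearly every neuron can double the number of regions. The best lower bound we know of has base $2^{2/3}=1.587\ldots$ (Serra et al., 2018, Proposition 17). We show that neither base is correct.

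**Theorem (Theorem 7, informal).** *For input dimension at least $n$ and even depth $L$, the maximal number of regions at width $n$ lies between $(\sqrt3-o(1))^{nL}$ and $1.976^{nL}$. The lower bound holds at every depth, and the base is bounded away from $2$ at every depth $L\ge2$.*

For the lower bound, we keep the pre-activations very close to the cone on which the ReLU is the identity. A pair of neurons can then cut one coordinate into three pieces while it transmits an almost exact copy of another coordinate.

We do not determine the exact maximum, or its exponential rate at constant width, for three or more hidden layers. For input dimension below $n$, our two-layer formula is only an upper bound.

### 1.1 Related Work

Earlier **upper bounds** follow a region forward through the network and count the pieces into which the next layer can cut it (Raghu et al., 2017; Serra et al., 2018; Hinz and van de Geer, 2019). **Lower bounds** compose maps which fold a cube onto itself (Montúfar et al., 2014; Telgarsky, 2016; Serra et al., 2018). We use the same composition principle, with a more economical folding layer. See Huchette et al. (2023) for a survey.

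**Extremal polytopes** appear in the exact count for shallow maxout networks by Montúfar et al. (2022). The link between sections of an orthant and neighborly polytopes is central to the work of Donoho and Tanner (2005) on sparse nonnegative solutions. In game theory, Keiding (1997) and von Stengel (1999) used the Upper Bound Theorem and cyclic polytopes to bound the number of Nash equilibria.

Chen and Muñoz Ewald (2025) describe a layer with surjective weight matrix as a **truncation onto a cone** followed by an affine map, and they preserve data by keeping it inside the cone. We use this description, written in the coordinates of the layer, in Sections 3 and 5.

### 1.2 Outline of Paper

Section 2 defines the quantities to be counted. Section 3 contains the geometric lemmas. Section 4 treats two hidden layers, and Section 5 treats arbitrary depth. Section 6 discusses other notions of region and networks of decreasing width. The asymptotics of the two-layer formula are derived in Section 7, and Appendix A describes the faces of cyclic polytopes.

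## 2 Setting and Notation

Write $[n]=\{1,\dots,n\}$, and let $\sigma(t)=\max(t,0)$ act on each coordinate. A network with input $x^{(0)}\in\mathbb R^{d_0}$ and hidden widths $d_1,\dots,d_L$ computes

$$
h^{(\ell)}=W_\ell x^{(\ell-1)}+b_\ell\in\mathbb R^{d_\ell},\qquad x^{(\ell)}=\sigma(h^{(\ell)}),\qquad \ell=1,\dots,L,
$$

and outputs an affine function of $x^{(L)}$.

The *activation pattern* of an input is the tuple $(S_1,\dots,S_L)$, where $S_\ell=\{i:h^{(\ell)}_i>0\}$. An *activation region* is the nonempty set of all inputs with a given pattern. A pattern is *strictly realized* if it occurs at an input where no pre-activation vanishes. In that case it occurs on an open set.

Let $R(d_1,\dots,d_L)$ be the maximal number of activation regions, over all parameters and all input dimensions. Every $d_0\ge d_1$ attains this maximum, because replacing the first affine map by a surjective one loses no pattern. Section 6.1 compares this count with the number of linear regions of the output function.

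**Lemma 1.** *For every network, there is a nonempty open set of parameters, with the same architecture, for which all of its patterns are strictly realized.*

*Proof.* Choose one input for each pattern. For $\ell=L,L-1,\dots,1$ in turn, lower all biases of layer $\ell$ by a small amount. At the chosen inputs, the vanishing pre-activations of layer $\ell$ become negative. Earlier layers are unaffected, and all nonzero signs are preserved if the amount is small enough. At the end, all patterns are realized by finitely many strict inequalities, which persist under perturbation. ∎

## 3 Cones, Faces and Cyclic Polytopes

A layer of width $n$ takes values in the cone $\mathbb R^n_+$. This cone is the disjoint union of the relatively open faces

$$
F_S:=\{z\in\mathbb R^n:\ z_i>0\text{ for }i\in S,\ \ z_i=0\text{ for }i\notin S\},\qquad S\subset[n].
$$

If the weight matrix is surjective, the inputs with active set $S$ are mapped onto $F_S$. The next layer cuts these faces by hyperplanes. We count the pieces with the following version of Zaslavsky's argument.

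**Lemma 2.** *Let $C$ be a convex set and let $g_1,\dots,g_m$ be affine functions. The number of vectors in $\{+,-\}^m$ which occur as signs of $(g_1,\dots,g_m)$ on $C$ is at most the number of sets $J\subset[m]$ for which*

$$
V_J:=\{z:\ g_a(z)=0\text{ for all }a\in J\}
$$

*meets $C$.*

*Proof.* For $m=0$, both numbers are $1$ if $C\neq\emptyset$ and $0$ otherwise. Let $m\ge1$. If a sign vector of $(g_1,\dots,g_{m-1})$ extends by both signs of $g_m$, then by convexity it occurs on $C\cap\{g_m=0\}$. The count is therefore at most the sum of the counts for $(g_1,\dots,g_{m-1})$ on $C$ and on $C\cap\{g_m=0\}$. By induction, these are bounded by the numbers of admissible $J$ with $m\notin J$ and with $m\in J$, respectively. ∎

**Definition 3.** For $S\subset[n]$, let $\nu(S)$ be the largest length of an increasing sequence in $S$ whose terms alternate in parity, with $\nu(\emptyset)=0$. Equivalently, $\nu(S)$ is the number of maximal runs of equal parity in $S$. Set

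$$
\Phi(n,j):=\#\{S\subset[n]:\ \nu(S)\ge j\}.
$$

For $1\le d<n$, the *cyclic polytope* $C(n,d)$ is the convex hull of the points $(i,i^2,\dots,i^d)$, $i\in[n]$. We count the empty set among the proper faces of a polytope, and we use two facts.

- **Upper Bound Theorem** (McMullen, 1970). A $d$-dimensional polytope with at most $n$ vertices has, in each dimension, at most as many faces as $C(n,d)$.
- The polytope $C(n,d)$ has exactly $\Phi(n,n-d)$ proper faces. This is proved in Appendix A.

**Lemma 4.** *Let $U\in\mathbb R^{j\times n}$ and $y\in\mathbb R^j$, and assume that every square submatrix of $[\,U\ \ y\,]$ is invertible. Then $V=\{z:Uz=y\}$ meets at most $\Phi(n,j)$ of the faces $F_S$.*

*Proof.* The case $j=0$ holds because $\Phi(n,0)=2^n$. Let $j\ge1$.

If $V$ meets $F_S$, then $y$ lies in the span of the columns indexed by $S$. This forces $|S|\ge j$, since otherwise a minor of order $|S|+1$ would vanish. Hence no face is met if $j>n$, and at most $1=\Phi(n,n)$ face is met if $j=n$.

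Assume now that $d:=n-j\ge1$ and that some face is met. Whenever $V$ meets $F_S$, the columns indexed by $S$ span $\mathbb R^j$. The coordinates $z_i$ with $i\notin S$ can therefore be prescribed freely on $V$. Making them slightly positive gives a point $z^\circ\in V$ with all coordinates positive. Parametrize $V$ affinely by $\xi\in\mathbb R^d$, with origin $z^\circ$, so that

$$
z_i=z_i^\circ\,\big(1-\langle p_i,\xi\rangle\big)
$$

for certain $p_1,\dots,p_n\in\mathbb R^d$.

Suppose that $V$ meets $F_S$, and put $I=[n]\setminus S$. Then the vectors $p_i$, $i\in I$, are linearly independent, and there is a $\xi$ with

$$
\langle p_i,\xi\rangle=1\quad(i\in I),\qquad \langle p_i,\xi\rangle<1\quad(i\notin I). \tag{2}
$$

By linear independence, (2) remains solvable after a small perturbation of the $p_i$. There are finitely many sets $I$, and $n\ge d+1$. We may thus perturb the points so that their convex hull $K$ has dimension $d$, while keeping all of these systems solvable.

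Now (2) says that $K$ has a proper face which contains exactly the points $p_i$ with $i\in I$. Different sets $I$ give different faces. Since $K$ has at most $n$ vertices, it has at most $\Phi(n,n-d)=\Phi(n,j)$ proper faces. ∎

## 4 Two Hidden Layers and the Rule of Signs

**Theorem 5.** *For all $n,m\ge1$,*

$$
R(n,m)=\sum_{j=0}^m\binom mj\Phi(n,j)=\sum_{S\subset[n]}\ \sum_{j=0}^{\nu(S)}\binom mj . \tag{3}
$$

*For every $d_0\ge n$, the maximum is attained by $W_1=[\,\mathrm{Id}_n\ \ 0\,]$, $b_1=0$ and*

$$
(W_2)_{ai}=(m+1)^n+(-a)^i,\qquad (b_2)_a=-1,\qquad a\in[m],\ i\in[n]. \tag{4}
$$

*All patterns of this network are strictly realized.*

*Proof.* The two sums in (3) agree by the definition of $\Phi$.

**The upper bound.** By Lemma 1, we may assume that all patterns to be counted are strictly realized, and that all square submatrices of $[\,W_2\ \ b_2\,]$ are invertible. Let $g_a(z)=(W_2z+b_2)_a$. A pattern $(S,T)$ determines a sign vector of $(g_1,\dots,g_m)$ on $F_S$, with positive entries on $T$. By Lemmas 2 and 4, the number of patterns is at most

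$$
\sum_{S\subset[n]}\#\{J:V_J\cap F_S\ne\emptyset\}
=\sum_{J\subset[m]}\#\{S:V_J\cap F_S\ne\emptyset\}
\le\sum_{J\subset[m]}\Phi(n,|J|).
$$

This is (3).

**The extremal network.** Put $M=(m+1)^n$. In the network (4), every $z\in\mathbb R^n_+$ is the output of the first layer at an input with no vanishing first-layer pre-activation. The second layer then has pre-activations $P_z(1),\dots,P_z(m)$, where

$$
P_z(t):=\Big(M\sum_{i}z_i-1\Big)+\sum_{i=1}^n z_i(-t)^i . \tag{5}
$$

The set $S=\emptyset$ contributes one pattern. Fix $S\ne\emptyset$ and a set $A\subset[m]$ with $j:=|A|\le\nu(S)$. We will find $z\in F_S$ such that

$$
\operatorname{sign}P_z(a)=(-1)^{\max S}\,(-1)^{\#\{a'\in A:\ a'\ge a\}}\qquad\text{for all }a\in[m]. \tag{6}
$$

If $A=\emptyset$, then (6) asks for a constant sign. All entries of $W_2$ are positive, so small $z\in F_S$ give negative values and large $z\in F_S$ give positive values.

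Let $j\ge1$. Take the last element of each of the last $j$ parity runs of $S$. This gives indices $i_1<\dots<i_j=\max S$ of alternating parity. By counting dimensions, there is a nonzero polynomial

$$
Q(t)=c_0+c_1t^{i_1}+\dots+c_jt^{i_j}
$$

which vanishes at the $j$ points $a+\frac12$, $a\in A$.

Descartes' rule of signs bounds the number of positive roots, with multiplicity, by the number of sign changes in the coefficients. Hence $c_0,\dots,c_j$ are nonzero and alternate in sign. Also, the prescribed roots are simple, and there are no other positive roots. Normalize $Q$ so that $c_j$ has sign $(-1)^{\max S}$. Then $Q$ has the signs required in (6), and

$$
Q(t)=c_0+\sum_i w_i(-t)^i,
$$

with $w_i>0$ for $i\in\{i_1,\dots,i_j\}$ and $w_i=0$ otherwise. Evaluating at one of the prescribed roots, which lies in $(1,m+1)$, gives

$$
c_0<M\sum_iw_i. \tag{7}
$$

Give the remaining $w_i$, $i\in S$, small positive values. This preserves (7) and the signs of $Q(1),\dots,Q(m)$, and now $w\in F_S$. With $\tau=(M\sum_iw_i-c_0)^{-1}>0$, formula (5) gives $P_{\tau w}=\tau Q$. So $z=\tau w$ satisfies (6).

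**Conclusion of proof.** For fixed $S$, different sets $A$ give different sign vectors in (6). The network therefore strictly realizes at least $\sum_{j\le\nu(S)}\binom mj$ patterns with first component $S$. Summing over $S$ matches the upper bound. ∎

Since $\nu(\{1,3\})=1$, the maximum is strictly below (1) whenever $n\ge3$ and $m\ge2$. For equal widths, the first values are as follows.

| $n=m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Previous bound (1) | 3 | 11 | 42 | 163 | 638 | 2510 |
| Exact maximum | 3 | 11 | 39 | 143 | 523 | 1931 |

The ratio between the two rows grows exponentially, as the next result shows.

**Proposition 6.** *Let $n\to\infty$ and $m/n\to\beta\in(0,\infty)$. Then*

$$
R(n,m)^{1/n}\longrightarrow\min_{0<x\le1/2}\ \frac1x\Big(1+\frac{x}{1-2x^2}\Big)^{\beta}. \tag{8}
$$

*The fraction $R(n,m)/2^{n+m}$ tends to $1$ if $\beta<2/3$, and it tends to $0$ exponentially fast if $\beta>2/3$. In particular,*

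$$
R(n,n)^{1/n}\longrightarrow\gamma:=\min_{0<x\le1/2}\Big(\frac1x+\frac1{1-2x^2}\Big)=3.9027\ldots
$$

The proof is given in Section 7.

## 5 Deep Networks of Constant Width

Write $R_L(n)=R(n,\dots,n)$ for $L$ hidden layers.

**Theorem 7.** *For all $n,L\ge1$,*

$$
3^{\lfloor(n-1)/2\rfloor L}\ \le\ R_L(n)\ \le\
\begin{cases}
\gamma^{\,nL/2}, & L\text{ even},\\[2pt]
2^n\,\gamma^{\,n(L-1)/2}, & L\text{ odd},
\end{cases}
$$

*where $\sqrt\gamma=1.9755\ldots$. The lower bound also holds for the number of distinct affine functions which a network with scalar output computes on open sets.*

*Proof.* **The upper bound.** Running $r$ networks side by side on separate inputs shows that $R(n,n)^r\le R(rn,rn)$. Letting $r\to\infty$ in Proposition 6 gives $R(n,n)\le\gamma^n$ for every $n$.

Group the layers into consecutive pairs. Each pair is a network with two hidden layers, so it has at most $\gamma^n$ patterns. If $L$ is odd, the remaining layer has at most $2^n$ patterns. Multiplying these numbers gives the upper bound.

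**A folding layer.** Let $k=\lfloor(n-1)/2\rfloor$, which we may assume to be positive. We use $2k+1$ neurons per layer, and leave any remaining neuron idle. Fix a small $\delta>0$. For $t\in\mathbb R^k$, put $t_0=0$ and define the neurons

$$
u_i=\sigma(1+\delta t_{i-1}+t_i),\qquad v_i=\sigma(1+\delta t_{i-1}-t_i)\qquad(i\in[k]),\qquad w=\sigma(1+\delta t_k).
$$

They are all active in the interior of a slightly deformed cube, of the kind introduced by Klee and Minty (1972). Set

$$
\hat t_i=\frac{u_{i+1}+v_{i+1}-2}{2\delta}\quad(i<k),\qquad \hat t_k=\frac{w-1}{\delta},
$$

and define $G:\mathbb R^k\to\mathbb R^k$ by

$$
G_i(t)=\delta^{-2i}\,\big(2\hat t_i-u_i+v_i\big)-\hat t_i .
$$

Thus $G$ is an affine function of one hidden layer.

For $s\in\{-1,0,1\}^k$, let $\Omega_s$ be the open set on which the pre-activation of $v_i$ is negative when $s_i=1$, that of $u_i$ is negative when $s_i=-1$, and all other pre-activations are positive. On $\Omega_s$, define $y_{k+1}=0$ and define $y_1,\dots,y_k$ by

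$$
\delta^{2i}y_i=s_it_i-1-\delta t_{i-1}\quad\text{if }s_i\ne0,\qquad\qquad y_i=0\quad\text{if }s_i=0. \tag{9}
$$

So $\delta^{2i}y_i$ is the amount truncated in the $i$-th pair. In each of the three cases for $s_i$,

$$
u_i-v_i=2t_i-s_i\delta^{2i}y_i,\qquad u_i+v_i=2+2\delta t_{i-1}+\delta^{2i}y_i .
$$

It follows that $\hat t_i=t_i+\frac12\delta^{2i+1}y_{i+1}$ for all $i\in[k]$, and hence

$$
G_i(t)=s_iy_i-t_i+\big(\delta-\tfrac12\delta^{2i+1}\big)\,y_{i+1}. \tag{10}
$$

**One zero in each region.** Fix $s$. Consider (9), together with the vanishing of the right side of (10), as $2k$ linear equations in $(t,y)\in\mathbb R^{2k}$. The coefficients are polynomials in $\delta$. At $\delta=0$, the system has the unique solution $t_i=s_i$, $y_i=|s_i|$. For small $\delta>0$, it therefore has a unique solution $(t^s,y^s)$, close to that one.

At $t^s$, the pre-activations which should be negative equal $-\delta^{2i}y^s_i<0$. All others are close to $1$ or $2$. Hence $t^s\in\Omega_s\cap(-2,2)^k$, and $t^s$ is the only zero of $G$ in $\Omega_s$. The map $G$ is affine on the open set $\Omega_s$ and has an isolated zero there, so its linear part is invertible. We fix one $\delta$ which works for all $s$.

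**Conclusion of proof.** Let $O_s=\Omega_s\cap(-2,2)^k$. Each $G(O_s)$ is a neighborhood of $0$. For $\lambda$ large, the map $\Psi=\lambda G$ thus satisfies

$$
\Psi(O_s)\supset(-2,2)^k\qquad\text{for all }s .
$$

The $L$-fold composition $\Psi^L$ is a network with $L$ hidden layers of width $2k+1$. For each of the $3^{kL}$ sequences $(s^1,\dots,s^L)$, the set

$$
\{t:\ \Psi^{\ell-1}(t)\in O_{s^\ell}\text{ for }\ell=1,\dots,L\}
$$

is open, and taking successive preimages of $0$ shows that it contains a zero of $\Psi^L$. Different sequences give different activation patterns.

On each of these sets, $\Psi^L$ agrees with an invertible affine map. These maps are pairwise distinct, since their zeros are. Composing with a generic linear functional keeps them distinct, which proves the last assertion. ∎

## 6 Additional Remarks

### 6.1 Linear Regions of the Output

Some authors count *linear regions*, the maximal connected open sets on which the output is affine. Their number is at most the number of activation regions. It is at least the number of distinct affine functions computed on open sets. For extremal networks with two hidden layers, these three counts nearly coincide.

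**Corollary 8.** *Let $d_0\ge n$ and consider scalar outputs. If $m>n$, the maximal number of linear regions is exactly $R(n,m)$. For all $m\ge2$, it lies between $\big(1-\frac1{2^m-1}\big)R(n,m)$ and $R(n,m)$.*

*Proof.* In the network (4), multiply the $a$-th pre-activation of the second layer by $\epsilon_a=(-1)^{n+m-a}$. This relabels the patterns without changing their number. Give that neuron the output weight $\epsilon_a2^a$. On the region with pattern $(S,T)$, the output is

$$
\sum_{a\in T}2^a\Big(\sum_{i\in S}(W_2)_{ai}\,x_i-1\Big),
$$

with $W_2$ as in (4). The constant term determines $T$. If $T\ne\emptyset$, the gradient has support $S$. So all patterns with $T\neq\emptyset$ give distinct affine functions.

If $T=\emptyset$, then $P_z(1),\dots,P_z(m)$ alternate in sign, ending with $(-1)^{n+1}$. By Descartes' rule, $P_z$ has at most $\nu(S)$ positive roots, so $\nu(S)\ge m-1$. There are thus at most $\Phi(n,m-1)$ such patterns. As $\Phi(n,j)$ is non-increasing in $j$, formula (3) gives $R(n,m)\ge(2^m-1)\Phi(n,m-1)$. This proves the second claim.

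If $m>n$, then $\nu(S)\ge m-1$ forces $S=[n]$. The leading coefficient of $P_z$ then has sign $(-1)^n$, so there is a further root beyond $m$. This gives $m>n$ roots, which is impossible. Hence $T=\emptyset$ does not occur. ∎

### 6.2 Decreasing Widths

By Proposition 6, two consecutive wide layers whose width ratio stays above $2/3$ exclude most activation patterns, at any depth. Parity runs also give a statement in the other direction.

**Proposition 9.** *Fix $\beta<1/2$, and suppose that $d_{\ell+1}\le\beta d_\ell$ for $1\le\ell<L$. Then*

$$
R(d_1,\dots,d_L)=(1-o(1))\,2^{d_1+\dots+d_L}
$$

*as $d_L\to\infty$, uniformly in $L$.*

*Proof.* Choose $\rho<1/3$ with $\rho\ge\beta(1-\rho)$, and let $r_\ell=\lceil\rho d_\ell\rceil$. Let $B_\ell$ be the matrix with columns $(-1)^i(1,i,\dots,i^{r_\ell-1})^T$, $i\in[d_\ell]$. It has rank $r_\ell$.

If $\nu(S)>r_\ell$, then $B_\ell F_S=\mathbb R^{r_\ell}$. Otherwise this convex cone would lie in a half-space, giving a nonzero polynomial $q$ of degree less than $r_\ell$ with $(-1)^iq(i)\ge0$ on $S$. The divided difference of $q$ on $r_\ell+1$ points of $S$ of alternating parity vanishes, and all its terms have the same weak sign. So $q$ would vanish at all of these points, a contradiction.

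We have $\dim\ker B_{\ell+1}\le(1-\rho)d_{\ell+1}\le r_\ell$. Choose a linear map $E_\ell$ from $\mathbb R^{r_\ell}$ onto $\ker B_{\ell+1}$. Let $W_1$ have range $\ker B_1$, put $W_{\ell+1}=E_\ell B_\ell$, and set all biases to zero.

Call $S\subset[d_\ell]$ *good* if both $\nu(S)$ and $\nu(S^c)$ exceed $r_\ell$. For good $S$ and any $z\in F_S$, there is $z'\in F_{S^c}$ with $B_\ell z'=B_\ell z$. Then $z-z'\in\ker B_\ell$ and $\sigma(z-z')=z$. Moreover, $W_{\ell+1}F_S=\ker B_{\ell+1}$. By induction on $\ell$, every tuple of good sets is an activation pattern.

Section 7 shows that in a uniformly random set, the gaps between the starts of successive parity runs are independent, with mean $3$ and exponential tails. Since $\rho<1/3$, Chernoff's bound shows that the fraction of subsets of $[d_\ell]$ which are not good is at most $Ce^{-cd_\ell}$, with $C,c>0$ depending only on $\rho$. The widths are distinct integers, so the sum of these fractions tends to $0$ as $d_L\to\infty$. ∎

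## 7 Proof of Proposition 6

We express the fraction of realizable patterns as a probability for a sum of independent variables.

*Proof.* **Parity runs of a random set.** Let $S$ contain each positive integer independently with probability $1/2$. Let $i_1=\min S$, and let $i_{l+1}$ be the first element of $S$ after $i_l$ with the opposite parity. Put $i_0=0$. Then $\nu(S\cap[n])\ge j$ if and only if $i_j\le n$.

The gaps $i_{l+1}-i_l$ for $l\ge1$ are independent of each other and of $i_1$. They are distributed as a variable $Y$ with

$$
\mathbb P(Y=2r+1)=2^{-r-1},\qquad r\ge0,
$$

so $\mathbb EY=3$. Let $B$ be an independent binomial variable with parameters $m$ and $1/2$. By (3),

$$
2^{-n-m}R(n,m)=\mathbb P(i_B\le n).
$$

**Comparison with an i.i.d. sum.** Let $X$ equal $0$ with probability $1/2$, and a copy of $Y$ otherwise. For independent copies $X_1,\dots,X_m$ of $X$, put $q=\mathbb P(X_1+\dots+X_m\le n)$. This is the probability obtained from $\mathbb P(i_B\le n)$ when the first gap $i_1$ is replaced by a copy of $Y$.

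The variable $Y$ has the law of $2i_1-1$, which is at least $i_1$. On the other hand, $Y=1$ with probability $1/2$, while $i_1\ge1$ always. These two observations give

$$
q\le2^{-n-m}R(n,m)\le2q. \tag{11}
$$

Since $\mathbb EX=3/2$, the law of large numbers gives $q\to1$ when $\beta<2/3$.

**Conclusion of proof.** We have $X\ge0$, $\mathbb P(X=0)>0$ and $n/m\to1/\beta>0$. Cramér's theorem for the lower tail (Dembo and Zeitouni, 1998, Theorem 2.2.3) therefore gives

$$
q^{1/n}\longrightarrow\inf_{\theta\le0}\ e^{-\theta}\big(\mathbb Ee^{\theta X}\big)^\beta .
$$

Substitute $e^\theta=2x$, with $0<x\le1/2$. Then

$$
\mathbb E(2x)^X=\frac12\Big(1+\frac x{1-2x^2}\Big),
$$

and (11) yields (8).

At $x=1/2$, the function minimized in (8) has value $2^{1+\beta}$ and logarithmic derivative $3\beta-2$. If $\beta>2/3$, the minimum is thus strictly less than $2^{1+\beta}$, which is the asserted exponential decay. For $\beta=1$, the function is $1/x+1/(1-2x^2)$. It is convex, and its minimizer solves $(1-2x^2)^2=4x^3$. This gives $x=0.4477\ldots$ and $\gamma=3.9027\ldots$. ∎

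The same decomposition gives a closed formula for the numbers in (3). We have $\Phi(n,0)=2^n$, $\Phi(n,1)=2^n-1$ and, for $2\le j\le n$,

$$
\Phi(n,j)=\sum_{r=0}^{\lfloor(n-j)/2\rfloor}\binom{r+j-2}{r}\,2^r\,\big(2^{\,n-j-2r+1}-1\big).
$$

The binomial coefficient counts the choices of $j-1$ odd gaps with total length $j-1+2r$. These gaps contain $r$ positions whose membership in $S$ is unconstrained. The last factor accounts for the remaining $n-j-2r$ positions, which are absent from $S$ if they precede $i_1$ and are unconstrained if they follow $i_j$.

## Appendix A. Faces of Cyclic Polytopes

We prove that $C(n,d)$ has $\Phi(n,n-d)$ proper faces. This is a form of Gale's evenness condition (Gale, 1963; Shephard, 1968).

An affine function evaluated at $(t,t^2,\dots,t^d)$ is a polynomial in $t$ of degree at most $d$. The proper faces of $C(n,d)$ therefore correspond bijectively to the nonempty sets $S\subset[n]$ for which some such polynomial is positive on $S$ and vanishes on $I=[n]\setminus S$. A polynomial vanishing on $I$ has the form

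$$
q(t)\prod_{i\in I}(t-i).
$$

The product has opposite signs at two consecutive elements of $S$ exactly when an odd number of integers lies between them, that is, when they have the same parity. There are $|S|-\nu(S)$ such pairs. Positivity on $S$ requires a root of $q$ between the elements of each pair, and one simple root for each pair suffices. The least possible degree is therefore

$$
(n-|S|)+\big(|S|-\nu(S)\big)=n-\nu(S).
$$

Hence $S$ corresponds to a proper face if and only if $\nu(S)\ge n-d$.
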